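# Hierarchical Inference under Changing Data: Optimal Monitoring and $S^{3/5}T^{2/5}$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hierarchical Inference (HI), a device either accepts the output of a small Local-ML model or pays to offload the sample. It learns whether the local output was correct only when it offloads. Chattopadhyay et al. obtained logarithmic regret when the local accuracy is a fixed increasing function of the model's confidence. We let this function, the confidence distribution and the offloading cost change at unknown times. A policy must then keep checking the samples that it has learned to accept.

We determine the cost of this monitoring for every monotone accuracy curve and every confidence distribution. It is given by an explicit index. Our policy HI-Guard attains the index up to logarithmic factors. Every policy with comparable protection against changes must pay it on every instance.

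For Lipschitz curves with a margin, we show that the minimax regret over $T$ samples and $S\ge2$ stationary segments is $\tilde\Theta(S^{3/5}T^{2/5})$. A second policy, HI-Guard-lite, attains this rate without knowing $S$, using $O(\log T)$ memory words and $O(\log T)$ time per sample. Without monotonicity the regret is $\Omega(\sqrt{ST})$, while with full feedback it is $\tilde O(S^{2/3}T^{1/3})$.

**Index Terms:** Hierarchical Inference, Non-Stationary Online Learning, One-Sided Feedback, Change Detection

## I. Introduction

An HI system runs a compact Local-ML model on an end-device and keeps an accurate Remote-ML model on a server. The device looks at the confidence of the local prediction and decides whether a remote prediction is worth its cost. The best confidence threshold is learned online because data and costs change after deployment.

Chattopadhyay, Sutar, Champati and Moharir [1] modeled the local accuracy as a non-decreasing function $f$ of the confidence. They asked whether this structure permits lower regret and lower complexity, and proposed two policies with $O(\log T)$ regret.

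Their work leaves two issues open. First, $f$ and the mean offloading cost are fixed in their analysis, although change is what motivates the problem. Second, monotonicity has little effect on their bounds. The policy that ignores it has the same order of regret as the policy that uses it.

The two issues are connected. If the Local-ML model deteriorates on samples that the device accepts, the device receives no feedback on them. For a monotone curve, however, a large drop above the threshold also pulls down the accuracy just below it, where feedback is free. We therefore ask: *how much must a device pay to keep track of a changing accuracy curve, and how much does monotonicity save?*

### A. Our Contributions

*Modeling Contribution.* We allow arbitrary changes at unknown times, and arbitrary discrete or continuous confidence distributions. We call a policy $\lambda$-safe if wrong acceptances cost it at most $\lambda$ per stationary segment. We introduce a *monitoring index* $q_\lambda$, which measures the per-slot cost of being $\lambda$-safe.

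*Algorithmic and Analytical Contributions.*

- HI-Guard is $\tilde O(\lambda)$-safe. Its regret exceeds the usual bound for known change points by $\tilde O(\sum_tq_\lambda(t))$ (Theorem 1).
- Every $\lambda$-safe policy pays a matching amount on every instance, even if it was designed for that instance (Theorem 3).
- On regular instances, the minimax regret is $\tilde\Theta(S^{3/5}T^{2/5})$. HI-Guard-lite attains it without knowing $S$ (Theorems 2 and 4).

The table shows that monotonicity improves the regret polynomially.

| Feedback | Accuracy curves | Regret on regular instances |
|---|---|---|
| every slot | monotone | $\tilde O(S^{2/3}T^{1/3})$ |
| offloads only | monotone | $\tilde\Theta(S^{3/5}T^{2/5})$ |
| offloads only | not monotone, but a threshold is optimal | $\Omega(S^{1/2}T^{1/2})$ |

### B. Related Work

Online HI was formulated in [2], [3] with a static threshold as the benchmark. Multi-layer systems are treated in [4]. Learning to defer has been studied under a switching state-space model [5] and under expert drift [6]. The feedback structure of HI is known as apple tasting [7], [8].

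For bandits with $S$ stationary segments, $\tilde O(\sqrt{ST})$ regret is achievable without knowing $S$ [10], [12]. The same holds for contextual bandits with a finite policy class [11]. To our knowledge, this is the best earlier guarantee that applies to HI with a changing curve. Non-stationary Lipschitz contextual bandits are studied in [13]. Forced exploration can be avoided if all arms are assumed to change together [14]. We make no such assumption, and our hardest changes are barely visible on the offloaded samples. Monotone contextual bandits have been studied in the stationary case [15].

We use several existing ideas. Our confidence bounds are multiscale bounds for monotone curves [15], [16]. Safety is modeled on the worst-case delay criterion of Lorden [17]. The exploration in HI-Guard is a form of inverse-gap weighting [18], applied to thresholds. The index compares regret with information, as the decision-estimation coefficient does [19]. The random probes of HI-Guard-lite follow [10], [11], and our lower bounds refine the block argument of Garivier and Moulines [9].

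## II. Setting

### A. Inference Task

In slot $t=1,\dots,T$, where $T\ge2$, the Local-ML model reports a confidence $\phi(t)\in[0,1]$. Let $\eta_t=1$ if its prediction differs from that of the Remote-ML model, and $\eta_t=0$ otherwise. We assume that
$$\Pr(\eta_t=0\mid\phi(t)=x)=f_t(x)$$
for an unknown non-decreasing function $f_t$.

### B. Algorithmic Challenge and Cost Model

After seeing $\phi(t)$, the device accepts ($D_t=0$) and pays $\eta_t$, or offloads ($D_t=1$) and pays $\Gamma_t\in[0,1]$. The mean $\gamma_t$ of $\Gamma_t$ is unknown. The pair $(\eta_t,\Gamma_t)$ is observed only after an offload. Put
$$Z_t=\Gamma_t-\eta_t,\qquad \mu_t(x)=\mathbb E[Z_t\mid\phi(t)=x]=f_t(x)-1+\gamma_t .$$
We call $\mu_t(x)\in[-1,1]$ the *gap*. It is non-decreasing in $x$, and accepting is preferable exactly when it is positive.

### C. Arrival Processes

An *instance* divides the horizon into at most $S$ intervals, called *segments*. On each segment, the curve $f_t$ and the laws of $\phi(t)$ and $\Gamma_t$ are fixed. Slots are independent, and $\Gamma_t$ is independent of $(\phi(t),\eta_t)$. The instance is chosen in advance and is unknown to the policy. The stochastic model of [1] is the case of one segment and finitely many confidence values.

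Theorems 1 and 3 need no assumption on the shape of the curves beyond monotonicity. Theorems 2 and 4 concern the following class.

**Definition 1.** Fix $\kappa\in(0,1/4]$. An instance is *regular* if the following hold in every segment, where $\vartheta=\sup\{x:\mu(x)\le0\}$ is the optimal threshold.

- The confidence has a density on $[0,1]$ with values in $[\kappa,1/\kappa]$.
- The gap $\mu$ is $(1/\kappa)$-Lipschitz, and $\vartheta\ge\kappa$.
- For $x>\vartheta$, we have $\mu(x)\ge\kappa(x-\vartheta)$.

The last condition constrains only the samples that should be accepted. These are also the only samples whose gaps enter the logarithmic term in [1]. The value $\vartheta=1$ is allowed, and describes a segment in which everything should be offloaded.

### D. Performance Metrics

We compare with the policy that uses the optimal threshold in every slot. Write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. The regret of $\pi$ is
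$$R_\pi(T)=\mathbb E\sum_t(1-D_t)\,\mu_t(\phi(t))_-\;+\;\mathbb E\sum_tD_t\,\mu_t(\phi(t))_+ .$$
We call the first sum the *loss* and the second the *waste*.

**Definition 2.** For $\lambda\ge1$, a policy is *$\lambda$-safe* if its expected loss is at most $\lambda$ on every segment of every instance.

To define the index, fix a segment. Let $g(u)$ be the gap at the $u$-quantile of the confidence, so that $g$ is non-decreasing on $(0,1)$. With $|\cdot|$ denoting length, put
$$G(u)=\int_0^ug_+,\qquad \theta_q=\max\{u\in[0,1]:G(u)\le q\},\qquad W_q(\varepsilon)=\big|\{u\le\theta_q:g(u)>-\varepsilon\}\big| .$$

**Definition 3.** A rate $q>0$ is *$\lambda$-adequate* if
$$\varepsilon m\le q+\lambda\big[\varepsilon^2W_q(\varepsilon)+q\,g(\theta_q+m)\big]\quad\text{for all }0<\varepsilon\le1,\ 0<m<1-\theta_q. \tag{1}$$
The *monitoring index* $q_\lambda$ is the infimum of the $\lambda$-adequate rates.

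*Remark 1.* With waste $q$ per slot, the device can offload all quantiles up to $\theta_q$. Suppose that the gap falls to $-\varepsilon$ on a further mass $m$. This costs $\varepsilon m$ per slot. The bracket in (1) is the rate at which evidence of the fall arrives. Its first term comes from offloaded samples that monotonicity forces to fall too. Its second term comes from probing the affected region directly.

Finally, put $b_\lambda=\int g\,\mathbf 1\{0<g\le1/\lambda\}$. Let $\mathsf Q_\lambda$ and $\mathsf B_\lambda$ be the sums of $q_\lambda$ and $b_\lambda$ over all $T$ slots. Both are non-increasing in $\lambda$.

## III. Our Policies: HI-Guard and HI-Guard-lite

### A. HI-Guard

HI-Guard runs copies of one stationary learner on geometrically thinning subsequences of the slots. It restarts all of them when recent data no longer certify that its acceptances were nearly harmless.

Let $L=\lceil20\ln T\rceil$. To break ties, attach an independent uniform variable $U_t$ to each sample, and order the pairs $X_t=(\phi(t),U_t)$ lexicographically. We use the following terms.

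- *Lane* $j\ge0$ consists of the slots $t\equiv2^j\pmod{2^{j+1}}$. It has its own threshold $\tau_j$.
- A *cycle* is the period between two restarts. Thresholds only decrease during a cycle.
- A *block* is a set of slots $\{k2^i+1,\dots,(k+1)2^i\}$ with $i,k\ge0$.

Suppose that a block $I$ inside the current cycle has just ended. For each lane $j$, *list* in increasing order its samples in $I$ with $X_t<\tau_j$. All listed samples were offloaded. A *run* $\rho$ is a set of consecutive entries of one list whose size is a power of two. Its largest entry is $\operatorname{top}(\rho)$. Define
$$\mathrm{LCB}(\rho)=\frac1{|\rho|}\sum_{t\in\rho}Z_t-\sqrt{\frac L{|\rho|}},\qquad \mathrm{LCB}_I(z)=\max\Big\{-1,\max_{\operatorname{top}(\rho)\le z}\mathrm{LCB}(\rho)\Big\}.$$

**Algorithm 1: HI-Guard**, with parameter $\lambda\ge1$.

At the start of each cycle, set every $\tau_j$ to $+\infty$. In slot $t$:

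1. Offload if and only if $X_t<\tau_j$, where $j$ is the lane of $t$.
2. Form the runs of every block $I$ that ends at $t$ and lies in the current cycle.
3. *Waste rule.* For each such run $\rho$, in any lane $j$, with $|\rho|\,\mathrm{LCB}(\rho)>3\lambda L$, set $\tau_j\leftarrow\min\{\tau_j,\operatorname{top}(\rho)\}$.
4. *Risk rule.* For each such block $I$, let $z_1<z_2<\cdots$ be its accepted samples. If $-i\cdot\mathrm{LCB}_I(z_i)>5120\lambda L$ for some $i$, start a new cycle at $t+1$.

*Remark 2.* Sorting and prefix sums process a block of length $\ell$ in $O(\ell\log2\ell)$ operations. HI-Guard therefore uses $O(\log^2T)$ amortized operations per sample. It stores the current cycle, and it never computes $q_\lambda$.

### B. HI-Guard-lite

The second policy is designed for regular instances. It knows $\kappa$ and $T$, but not $S$. It maintains a claim $\vartheta\in[\tau-h,\tau]$ and tests this claim at the *scales* $w\in\{1,\frac12,\frac14,\dots\}$ with $w\ge1/T$.

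Let $C$ be a sufficiently large constant depending on $\kappa$, and put $\ell_w=\lceil Cw^{-3}\ln T\rceil$. For an interval $J$, let $Y(J)$ be the average of $Z_t\mathbf 1\{\phi(t)\in J\}$ over the slots of the window or phase being tested.

**Algorithm 2: HI-Guard-lite.**

An *episode* begins with $\tau=h=1$ and consists of *phases*. An alarm immediately starts a new episode.

1. A phase lasts $\lceil Ch^{-10/3}\ln T\rceil$ slots. For each scale $w$, cut it into consecutive *$w$-windows* of $\ell_w$ slots.
2. If $w\ge h$ and $\tau+2w\le1$, make each $w$-window a *probe*, independently with probability $(h/w)^2$.
3. Offload if and only if $\phi(t)\le\tau+2w^*$. Here $w^*$ is the largest scale with a probe in progress, or $0$ if there is none.
4. At the end of a complete $w$-window, raise an alarm in any of these cases.
   - *Edge test:* $w\le\kappa$, $\tau<1$, and $Y([\tau-w,\tau])<-2w^2/\kappa^2$.
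   - *Lower test:* $h\le w\le\tau/2$ and $Y([\tau-2w,\tau-w])>\kappa^2w^2/2$.
   - *Upper test:* the window is a probe and $Y([\tau+w,\tau+2w])<\kappa^2w^2/2$.
5. At the end of the phase, set $\tau\leftarrow\tau-h/3$ if $Y([\tau-2h/3,\tau-h/3])>\kappa^2h^2/36$. In either case set $h\leftarrow2h/3$. Raise an alarm if $\tau<\kappa$.

*Remark 3.* The policy keeps a constant number of counters per scale. It needs $O(\log T)$ words of memory and $O(\log T)$ operations per sample.

## IV. Analytical Results and Discussion

**Theorem 1 (General Instances).** The following hold on every instance, with absolute implied constants.

(a) HI-Guard is $O(\lambda\log^3T)$-safe.

(b) Its regret is at most $\mathsf B_\lambda+O(\log^3T)\,(S\lambda+\mathsf Q_\lambda)$.

(c) Suppose that $S$ is known. Start with $\lambda=1$ and double $\lambda$ after every $2S$ restarts. The regret is then
$$O(\log^4T)\,\inf_{\lambda\ge1}\,(S\lambda+\mathsf B_\lambda+\mathsf Q_\lambda).$$

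*Remark 4.* The expression $S\lambda+\mathsf B_\lambda$ is the usual gap-dependent bound for a learner that is told the change points. Such a learner pays about $\lambda$ per segment to resolve gaps above $1/\lambda$, and leaves smaller gaps unresolved. In particular, $\mathsf B_\lambda=0$ when all positive gaps exceed $1/\lambda$. The additional term $\mathsf Q_\lambda$ is the cost of monitoring.

**Proposition 1.**

(a) We always have $q_\lambda\le1/\lambda$ and $b_\lambda\le1/\lambda$.

(b) If $|g|\ge\Delta$ everywhere and $g>0$ on a mass $p>0$, then $q_\lambda\ge\Delta p/(6\lambda)$.

(c) If $g(u)=(u-\frac12)/2$, then $q_\lambda=\Theta(\lambda^{-3/2})$ and $b_\lambda=\Theta(\lambda^{-2})$ as $\lambda\to\infty$.

By part (a), Theorem 1(c) is never worse than $\tilde O(\sqrt{ST})$, regardless of the number of confidence values. For the curve in part (c), it gives $\tilde O(S^{3/5}T^{2/5})$. The next theorem obtains this rate on all regular instances without knowledge of $S$.

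**Theorem 2 (Regular Instances).** On regular instances with $S\le T$, with constants depending only on $\kappa$:

(a) HI-Guard-lite has regret $O(S^{3/5}T^{2/5}\log^2T)$.

(b) If $Z_t$ is observed in every slot, a variant has regret $O(S^{2/3}T^{1/3}\log^2T)$.

We now turn to lower bounds. The first holds separately for each instance.

**Theorem 3 (Lower Bound on Every Instance).** Let $\pi$ be $\lambda$-safe. On every instance with $\gamma_t(1-\gamma_t)\ge2\beta>0$ for all $t$, the expected waste of $\pi$ is at least
$$\tfrac14\,\mathsf Q_{20\lambda/\beta^2}-2S\lambda/\beta .$$

Combining Theorems 1(b) and 3 gives a direct comparison between policies.

**Corollary 1.** Run HI-Guard with parameter $20\lambda/\beta^2$. For every instance as in Theorem 3 and every $\lambda$-safe policy $\pi$,
$$R_{\text{HI-Guard}}(T)\le\mathsf B_\lambda+O(\log^3T)\,\big(R_\pi(T)+S\lambda/\beta^2\big).$$

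*Remark 5.* Consider a stationary instance as in Proposition 1(b), with $0<\gamma<1$. By Theorem 3, a policy with $O(\log T)$ regret on it can be $\lambda$-safe only for $\lambda=\Omega(T/\log T)$. Thus a guarantee like that of [1] forces nearly linear loss after some change. This is the counterpart for HI of an observation in [9].

**Theorem 4 (Minimax Lower Bounds).** Let $S\ge2$, and let $T/S$ exceed a sufficiently large absolute constant. The following hold even if $S$, $T$, the confidence distribution and the offloading cost are known.

(a) Every policy has regret $\Omega(S^{3/5}T^{2/5})$ on some regular instance.

(b) Keep the conditions of Definition 1, but replace monotonicity by the requirement that $\mu\le0$ on $[0,\vartheta]$. Then every policy has regret $\Omega(\sqrt{ST})$ on some instance.

## V. Proof Outlines

### A. Proof of Theorem 1

The risk rule limits the loss in each segment. The waste rule limits the waste of each lane, in each cycle and segment, to about $\lambda$. It remains to count cycles.

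At age $\lambda/q$ of a stationary cycle, lane $j$ still offloads every quantile $u$ with $G(u)\le3q2^j$. Quantile $u$ is therefore offloaded at a rate of order at least $\min\{1,q/G(u)\}$. This single profile collects both kinds of evidence in (1), for all $\varepsilon$ and $m$ simultaneously. Hence a stationary cycle lasts at least $\lambda/q_\lambda$ slots.

### B. Proof of Theorem 2

If the edge test stays silent for $n$ stationary slots, monotonicity bounds the loss per accepted sample by $\tilde O(n^{-1/3})$. The probes limit the total duration of large undetected changes to $\tilde O(S^{2/5}T^{3/5})$. Hölder's inequality then gives a loss of order $S^{1/3}(S^{2/5}T^{3/5})^{2/3}=S^{3/5}T^{2/5}$.

### C. Proofs of Theorems 3 and 4

A violation of (1) specifies a monotone drop that a policy with waste rate below $q$ cannot detect in time. For a linear curve, we flatten everything above the level $-\varepsilon$. With waste rate $\varepsilon^3$, detection takes about $\varepsilon^{-3}$ slots and loses about $\varepsilon^{-2}$. Balancing $T\varepsilon^3$ against $S\varepsilon^{-2}$ gives the exponent $2/5$.

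## VI. Conclusions

When the data can change, an HI policy has to pay for monitoring, and the index $q_\lambda$ determines this cost on every instance. For regular curves, monotonicity lowers the exponent of $T$ from at least $1/2$ to exactly $2/5$, and logarithmic memory suffices to attain it.

Our constants are not optimized, and we have not evaluated the policies experimentally. Three questions remain open: whether Theorem 1(c) holds without knowledge of $S$, whether $\mathsf B_\lambda$ can be removed from Corollary 1, and what replaces the index under adversarial arrivals.

## References

[1] S. Chattopadhyay, V. Sutar, J. P. Champati, and S. Moharir, "Low-regret and low-complexity learning for hierarchical inference," arXiv:2508.08985, 2025.

[2] V. N. Moothedath, J. P. Champati, and J. Gross, "Getting the best out of both worlds: Algorithms for hierarchical inference at the edge," *IEEE Trans. Mach. Learn. Commun. Netw.*, 2024.

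[3] G. Al-Atat, P. Datta, S. Moharir, and J. P. Champati, "Regret bounds for online learning for hierarchical inference," *ACM MobiHoc*, 2024.

[4] H. Zhang, S. Cha, H. B. Beytur, K. S. Chan, G. de Veciana, and H. Vikalo, "Online learning for multi-layer hierarchical inference under partial and policy-dependent feedback," arXiv:2603.04247, 2026.

[5] Y. Montreuil, L. Yu, A. Carlier, L. X. Ng, and W. T. Ooi, "Learning-to-defer in non-stationary time series via switching state-space models," arXiv:2601.22538, 2026.

[6] Z. Mou, A. Wynn, and E. Nalisnick, "Learning to defer under expert drift," arXiv:2611.26440, 2026.

[7] D. P. Helmbold, N. Littlestone, and P. M. Long, "Apple tasting," *Inf. Comput.*, 2000.

[8] V. Raman, U. Subedi, A. Raman, and A. Tewari, "Apple tasting: Combinatorial dimensions and minimax rates," arXiv:2310.19064, 2023.

[9] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," *ALT*, 2011.

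[10] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," *COLT*, 2019.

[11] Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei, "A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free," *COLT*, 2019.

[12] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," *COLT*, 2021.

[13] J. Suk and S. Kpotufe, "Tracking most significant shifts in nonparametric contextual bandits," *NeurIPS*, 2023.

[14] S. Mukherjee and O.-A. Maillard, "Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits," preprint, 2019.

[15] S. Chatterjee and S. Sen, "Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands," arXiv:2110.10245, 2021.

[16] L. Dümbgen, "Optimal confidence bands for shape-restricted curves," *Bernoulli*, 2003.

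[17] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, 1971.

[18] N. Abe and P. M. Long, "Associative reinforcement learning using linear probabilistic concepts," *ICML*, 1999.

[19] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," preprint, 2021.

## Appendix A

Throughout, $Z_t$ is defined in every slot, whether or not it is observed.

### A. Proof of Theorem 1

The *rank* of sample $t$ is $u_t=\Pr(X'<X_t\mid X_t)$, where $X'$ is an independent copy of $X_t$. Within a segment the ranks are independent and uniform. Almost surely they are ordered like the $X_t$, and the gap of sample $t$ is $g(u_t)$.

**Lemma 1.** The following event $\mathcal E$ has probability at least $1-1/T$.

(E1) For every block, every lane, and every set $\rho$ of samples that are consecutive in the sorted order of that lane in that block,
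$$\Big|\sum_{t\in\rho}\big(Z_t-\mu_t(\phi(t))\big)\Big|\le\sqrt{L|\rho|}.$$

(E2) Let $I'$ be a block inside a segment, or the intersection of such a block with a lane. For every interval $J\subseteq[0,1]$ and each $\psi\in\{1,g_+\}$,
$$\frac M2-2L\le\sum_{t\in I'}\psi(u_t)\mathbf 1\{u_t\in J\}\le2M+2L,\qquad\text{where }M=|I'|\int_J\psi .$$

*Proof.* Condition on all the $X_t$. There are at most $2T^4$ sets in (E1). By Hoeffding's inequality, each fails with probability at most $2e^{-L/2}$.

Next let $V$ be a sum of independent $[0,1]$-valued variables with mean $M$. Then $\mathbb Ee^V\le e^{2M}$ and $\mathbb Ee^{-V}\le e^{-M/2}$. Hence $M/2-L\le V\le2M+L$, except with probability $2e^{-L}$. Apply this to all $J$ whose endpoints are multiples of $1/T$. Rounding any other interval inward or outward changes $M$ by at most $2$, and $L\ge14$. A union bound completes the proof. ∎

Lemmas 2–4 are deterministic statements on $\mathcal E$. They use two consequences of monotonicity for a block $I$ inside a segment.

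First, if a run $\rho$ has total gap $\sigma$, then (E1) gives
$$\sigma-2\sqrt{L|\rho|}\le|\rho|\,\mathrm{LCB}(\rho)\le\sigma. \tag{2}$$
Therefore $\mathrm{LCB}_I(z)$ is at most the gap at $z$.

Second, among any $n\ge1$ consecutive entries of a list, the largest $2^{\lfloor\log_2n\rfloor}$ form a run. We call it their *upper run*. It contains at least half of the entries. If all their gaps are non-negative, it also carries at least half of their total gap.

A *piece* is a non-empty intersection of a cycle and a segment.

**Lemma 2.** The loss in each segment is $O(\lambda\log^3T)$.

*Proof.* Every piece of a segment other than the first begins with a restart. In such a piece, each finite threshold is the top of a run from that piece with positive LCB. By (2), the gap at that threshold is positive. So the piece has no loss.

Remove the last slot of the first piece. What remains is a disjoint union of $O(\log T)$ blocks, each of which passed the risk rule. In such a block, the gap at the $i$-th smallest accepted sample is at least $-5120\lambda L/i$. Summing over $i$ and over the blocks proves the claim. ∎

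**Lemma 3.** Let $\lambda'\ge\lambda$. In a piece of length $n$, the conditional expected wastes given the past sum to at most $nb_{\lambda'}+O(\lambda'\log^3T)$.

*Proof.* Let slot $t$ of lane $j$ be preceded in the piece by $i$ slots of that lane. Its conditional expected waste is $G(v)$, where $v$ is the probability that a fresh sample is below the current $\tau_j$. Put $J=\{u<v:g(u)>1/\lambda'\}$. Then $G(v)\le b_{\lambda'}+\int_Jg$.

Suppose that $i\ge4$. At least $i2^{j+1}$ slots of the piece precede $t$. They contain a block $I$ of at least a quarter of that length. This block has at least $i/4$ slots of lane $j$.

Consider the samples in those slots with ranks in $J$, if there are any. They were consecutive entries of the list when $I$ ended. Their upper run $\rho$ did not trigger the waste rule, because its top is still below $\tau_j$. Its total gap $\sigma$ satisfies $|\rho|\le\lambda'\sigma$. By (2),
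$$\sigma\le3\lambda L+2\sqrt{L\lambda'\sigma}\le5\lambda'L+\sigma/2 .$$
So the total gap of these samples is at most $2\sigma\le20\lambda'L$. By (E2), $\int_Jg\le176\lambda'L/i$.

For $i<4$, use $G(v)\le1$. Now sum over $i$ and over the $O(\log T)$ lanes. ∎

**Lemma 4.** A cycle that lies in one segment and is ended by the risk rule has length at least $\lambda/q_\lambda$. If $q_\lambda=0$, there is no such cycle.

*Proof.* Let $q$ be $\lambda$-adequate. Suppose that the cycle has so far lasted at most $\lambda/q$ slots, all in the segment. We show that the risk rule does not fire.

*Step 1: every sample of lane $j$ with $G(u_t)\le3q2^j$ is below $\tau_j$.* A block of the cycle has at most $\lambda/(q2^{j+1})+1$ slots of lane $j$. Also $G\le1$. By (E2), any run of lane $j$ with ranks in $\{G\le3q2^j\}$ has total gap at most
$$2(3\lambda/2+1)+2L\le3\lambda L .$$
By (2), such a run cannot trigger the waste rule. This proves Step 1.

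*Step 2: the risk is small.* Fix a block $I$ of the cycle, of length $\ell\le\lambda/q$, and let $z_i$ be its $i$-th smallest accepted sample. By Step 1, all accepted samples have $G(u_t)>3q$. We may therefore write the rank of $z_i$ as $\theta_q+2m$ with $m>0$. By (E2), $i\le4m\ell+2L$. Put
$$\varepsilon=\frac{512\lambda L}{m\ell},\qquad\delta=g(\theta_q+m).$$

If $\varepsilon>1$, then $i\le2050\lambda L$. Since $\mathrm{LCB}_I\ge-1$, the rule does not fire at $z_i$.

Suppose that $\varepsilon\le1$. Then $i\le5m\ell$, so it suffices to prove that $\mathrm{LCB}_I(z_i)\ge-2\varepsilon$. Since $\ell\le\lambda/q$, we have $\varepsilon m\ge2q$. Thus (1) gives
$$\ell\varepsilon^2W_q(\varepsilon)+\ell q\delta\ge\frac{\ell\varepsilon m}{2\lambda}=256L .$$
One of the two terms on the left is at least $128L$.

*Case 1: $\ell\varepsilon^2W_q(\varepsilon)\ge128L$.* Lane $0$ has $\ell/2$ slots in $I$. By (E2), at least $32L/\varepsilon^2-2L\ge8L/\varepsilon^2$ of its samples have rank at most $\theta_q$ and gap above $-\varepsilon$. By Step 1 they are all listed. Their upper run has size at least $4L/\varepsilon^2$ and lies below $z_i$. By (2), its LCB is at least $-2\varepsilon$.

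*Case 2: $\ell q\delta\ge128L$.* Put $J=(\theta_q+m,\theta_q+2m]$ and $a=\int_Jg$. Monotonicity gives
$$3q<G(\theta_q+2m)\le q+2a .$$
Hence $a>q$, and $G\le3a$ on $J$.

Let $j$ be the least integer with $q2^j\ge a$. By Step 1, all samples of lane $j$ in $I$ with ranks in $J$ are listed. Moreover, $2^{j+1}<4a/q\le\ell$. So lane $j$ has at least $\ell q/(4a)$ slots in $I$. By (E2), the total gap of its samples in $J$ is at least
$$\ell q/8-2L\ge8L/\delta .$$
Their upper run $\rho$ has total gap $\sigma\ge4L/\delta$. Each of its gaps is at least $\delta$, so $|\rho|\le\sigma/\delta$. It follows that $2\sqrt{L|\rho|}\le\sigma$. By (2), $\mathrm{LCB}(\rho)\ge0$, and its top is at most $z_i$. ∎

*Proof of Theorem 1.* The complement of $\mathcal E$ contributes $O(1)$ to each expectation. Part (a) is then Lemma 2.

At most $S-1$ cycles meet more than one segment. By Lemma 4, there are therefore at most $S-1+\mathsf Q_\lambda/\lambda$ restarts, and at most $2S+\mathsf Q_\lambda/\lambda$ pieces. Lemmas 2 and 3, with $\lambda'=\lambda$, give (b).

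For (c), fix $\lambda_0\ge1$ and put $\lambda_1=\max\{\lambda_0,\mathsf Q_{\lambda_0}/S\}$. Whenever the parameter satisfies $\lambda\ge\min\{\lambda_1,T\}$, we have $\mathsf Q_\lambda\le S\lambda$. Fewer than $2S$ restarts then occur, so the parameter is not doubled again. Thus it stays at most $2\lambda_1$, and there are $O(S\log T)$ pieces. Lemma 2 and Lemma 3 with $\lambda'=2\lambda_1$ bound the regret by
$$\mathsf B_{\lambda_0}+O(S\lambda_1\log^4T).$$
Since $S\lambda_1\le S\lambda_0+\mathsf Q_{\lambda_0}$, this proves (c). ∎

### B. Proof of Theorem 2

In this subsection, $\lesssim$ hides constants depending on $\kappa$.

*Step 1: concentration.* The interval of each test is fixed before its window starts. Given the past, the summands are independent, are bounded by $1$, and have variance at most $w/\kappa$. Bernstein's inequality shows that $Y$ is within $\kappa^2w^2/40$ of its conditional mean, except with probability $2T^{-cC}$, where $c>0$ depends on $\kappa$. The same holds for the test in step 5 of Algorithm 2, with $h$ in place of $w$.

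For large $C$, all these bounds hold together with probability at least $1-T^{-3}$. We work on this event, whose complement contributes $O(1)$ to the regret.

*Step 2: there are no false alarms.* Suppose that an episode has stayed in one segment and that its claim $\vartheta\in[\tau-h,\tau]$ is true.

- If $\tau<1$, then $\mu(\tau)\ge0$. By the Lipschitz condition, the edge statistic has mean at least $-w^2/\kappa^2$.
- The lower statistic has mean at most $0$.
- The upper statistic has mean at least $\kappa^2w^2$.

So none of these tests raises an alarm. The statistic in step 5 has mean at most $0$ if $\vartheta\ge\tau-h/3$. It has mean at least $\kappa^2h^2/18$ if $\vartheta\le\tau-2h/3$. The updated claim is therefore true, and in particular $\tau\ge\kappa$.

By induction, no episode contained in one segment ends with an alarm. Hence there are at most $S$ episodes.

*Step 3: accounting for phases and probes.* Phase lengths grow geometrically. In the $a$-th slot of an episode, we therefore have $h^{-10/3}\lesssim a\lesssim Lh^{-10/3}$. We also have $h\ge1/T$. Summing over the episodes and using concavity gives
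$$\sum_th_t^2\lesssim LS^{3/5}T^{2/5},\qquad\sum_{\text{phases}}h^{-2}\lesssim S^{2/5}T^{3/5}. \tag{3}$$

By the Lipschitz condition, the conditional expected waste of a slot is $\lesssim(\tau-\vartheta)_+^2+(w^*)^2$. The coin of a window has no effect on $\tau$, $h$ or the alarms before that window ends. Each scale therefore contributes at most $\mathbb Eh_t^2$ to $\mathbb E(w^*)^2$ in slot $t$. By (3), the terms $(w^*)^2$ total $\lesssim L^2S^{3/5}T^{2/5}$ in expectation.

*Step 4: regret within a piece.* Now let a *piece* be a non-empty intersection of a phase and a segment. There are $\lesssim SL$ pieces. Consider one of length $n$. If some test of scale $w$ raises an alarm in every complete window of the piece, then $n\le2\ell_w$.

Suppose first that $d=\tau-\vartheta\ge0$. Then there is no loss. If $d>6h$, choose a scale $w\in(d/6,d/3]$. The lower statistic has mean at least $\kappa^2w^2$, so it raises an alarm. In all cases,
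$$d^2\lesssim h^2+(L/n)^{2/3}.$$

Suppose next that $d=\vartheta-\tau>0$, and put $\varepsilon=-\mu(\tau)\ge0$. By monotonicity, the expected loss per slot is at most $\varepsilon d/\kappa$. Monotonicity also shows that the edge statistic has mean at most $-\kappa w\varepsilon$. It therefore raises an alarm at every scale $w\le\kappa^3\varepsilon/3$. If there is no such scale, then $\varepsilon\lesssim1/T$. In either case,
$$\varepsilon\lesssim(L/n)^{1/3}.$$

Call the piece *$w$-exposed* if $d>4h$, the scale $w$ lies in $(d/4,d/2]$, and $n>4\ell_w$. The loss in a $w$-exposed piece is $\lesssim wL^{1/3}n^{2/3}$. If the piece is not exposed, then $d\lesssim h+(L/n)^{1/3}$, and so $\varepsilon d\lesssim h^2+(L/n)^{2/3}$.

Apart from the probe terms and the loss in exposed pieces, the total regret is therefore
$$\lesssim\sum_th_t^2+\sum_{\text{pieces}}L^{2/3}n^{1/3}\lesssim\sum_th_t^2+L^{4/3}S^{2/3}T^{1/3}. \tag{4}$$

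*Step 5: exposed pieces are short in total.* Call a $w$-window with $w\ge h$ *revealing* if it starts and is scheduled to lie within its phase and within a segment with $\vartheta\ge\tau+2w$. This property is determined before its coin is tossed.

If a revealing window is a probe, its upper statistic has mean at most $0$. The episode then ends by the last slot of that window. So each phase has at most one revealing probe of scale $w$. Let $N_w$ count the revealing $w$-windows. By (3),
$$\mathbb EN_w=\mathbb E\sum_{\text{revealing}}\frac{w^2}{h^2}\,\mathbf 1\{\text{probe}\}\lesssim w^2S^{2/5}T^{3/5}.$$
The exceptional event of Step 1 contributes at most $w^2$ to this expectation, since $h\ge1/T$.

Revealing windows cover at least half of every $w$-exposed piece. The total length of these pieces is thus at most $2\ell_wN_w$, which has mean $\lesssim(L/w)S^{2/5}T^{3/5}$. By the inequalities of Hölder and Jensen, their expected loss is
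$$\lesssim wL^{1/3}(SL)^{1/3}\Big(\frac LwS^{2/5}T^{3/5}\Big)^{2/3}=w^{1/3}L^{4/3}S^{3/5}T^{2/5}.$$
The sum over the scales is geometric. Since $S^{2/3}T^{1/3}\le S^{3/5}T^{2/5}$, this bound, Step 3 and (4) prove (a).

For (b), always use the threshold $\tau$. Apply the upper test to every window with $w\ge h$ and $\tau+2w\le1$, and use phases of length $\lceil Ch^{-3}\ln T\rceil$. Steps 1, 2 and 4 are unchanged. There is no probe waste, and the upper test rules out exposed pieces. Finally, $\sum_th_t^2\lesssim L^{2/3}S^{2/3}T^{1/3}$, so (4) proves (b). ∎

### C. Proof of Theorem 3

A *profile* $p$ assigns an offloading probability to each confidence value. Integrals below are with respect to the confidence distribution.

**Lemma 5.** Consider two instances that agree before a stretch of $\ell$ slots. In the stretch, let them have the same confidence and cost distributions, and gaps $\mu$ and $\nu$. Let $k(x)$ be the Kullback–Leibler divergence of the law of $\eta_t$ given $\phi(t)=x$ under $\mu$, relative to that under $\nu$. Suppose that $q>0$ and that every profile with $\int p\mu_+\le q$ satisfies
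$$\int(1-p)\nu_-\ge H\qquad\text{and}\qquad\int pk\le\frac1{2\ell}.$$
Then, in the stretch, every policy has expected waste at least $q\ell/4$ under $\mu$, or expected loss at least $H\ell/4$ under $\nu$.

*Proof.* Let $p_t$ be the policy's profile given the past, and let $\bar p$ be its average over the stretch. Suppose that the expected waste under $\mu$ is below $q\ell/4$. By Markov's inequality, the event $A=\{\int\bar p\mu_+\le q\}$ has probability at least $3/4$ under $\mu$.

The profile $\mathbb E_\mu\bar p$ satisfies the hypothesis. By the chain rule, the divergence between the two laws of the history is $\ell\int(\mathbb E_\mu\bar p)\,k\le1/2$. Pinsker's inequality gives $\Pr_\nu(A)\ge1/4$. The expected loss under $\nu$ is therefore
$$\ell\,\mathbb E_\nu\int(1-\bar p)\nu_-\ge H\ell/4 .\qquad∎$$

We will use the bound $k\le(\mu-\nu)^2/(f'(1-f'))$, where $f'$ is the accuracy under $\nu$.

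*Proof of Theorem 3.* Put $\lambda'=20\lambda/\beta^2$. Fix a segment of length $n$ and a rate $0<q<q_{\lambda'}$. Some pair $(\varepsilon,m)$ violates (1) with parameter $\lambda'$. Put $\delta=g(\theta_q+m)$, and define
$$\nu(x)=\begin{cases}\min\{\mu(x),-\beta\varepsilon\}&\text{if }\mu(x)\le\delta,\\ \mu(x)&\text{otherwise.}\end{cases}$$
This curve is non-decreasing. Where it differs from $\mu$, its accuracy is $f'=1-\gamma-\beta\varepsilon\in[(1-\gamma)/2,1-\gamma]$. So $\nu$ is a valid gap curve, and $f'(1-f')\ge\beta$ there.

Let $p$ satisfy $\int p\mu_+\le q$, and view it as a function of the quantile. Since $\theta_q<1$, we have $G(\theta_q)=q$ and $g(\theta_q)>0$. On $(\theta_0,1)$,
$$\big(p(u)-\mathbf 1\{u\le\theta_q\}\big)\big(g(u)-g(\theta_q)\big)\ge0 .$$
Integrating this inequality gives $\int_{\theta_0}^1p\le\theta_q-\theta_0$.

This has two consequences. First, $p$ accepts mass at least $m$ in $(\theta_0,\theta_q+m]$, where $\nu=-\beta\varepsilon$. So we may take $H=\beta\varepsilon m$.

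Second, $p$ offloads mass at most $W_q(\varepsilon)$ in $\{\mu>-\varepsilon\}$. The curves differ only within this set, and there $(\mu-\nu)^2\le2\varepsilon^2+2\delta\mu_+$. Since (1) is violated,
$$\int pk\le\frac2\beta\big[\varepsilon^2W_q(\varepsilon)+q\delta\big]\le\frac{2\varepsilon m}{\beta\lambda'}=\frac H{10\lambda}.$$

Lemma 5 thus applies with $\ell=\lfloor5\lambda/H\rfloor$. Since $H\le1/8$, we have $H\ell/4>\lambda$.

Cut the segment into stretches of length $\ell$, discarding the remainder. For each stretch, consider the instance that switches to $\nu$ at its start. Safety excludes the second conclusion of Lemma 5. Hence every stretch has expected waste at least $q\ell/4$ in the original instance.

The violation of (1) also gives $q<\varepsilon m$, so $q\ell\le5\lambda/\beta$. The expected waste of the segment is at least
$$q(n-\ell)/4\ge qn/4-2\lambda/\beta .$$
Let $q\uparrow q_{\lambda'}$ and sum over the segments. Segments with $q_{\lambda'}=0$ satisfy the bound trivially. ∎

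### D. Proof of Theorem 4

Let the confidence be uniform, let $\Gamma_t=1/2$, and put $\mu(x)=(x-\frac12)/2$. All accuracies used below lie in $[1/4,3/4]$, so $k\le6(\mu-\nu)^2$.

Divide time into $\lfloor S/2\rfloor$ epochs of length $n=\lfloor T/\lfloor S/2\rfloor\rfloor$, and let the last segment absorb any remaining slots. Suppose that Lemma 5 applies to $\mu$ and some $\nu$, with $1\le\ell\le n$.

We build the instance one epoch at a time. Given the earlier epochs, Lemma 5 leaves two possibilities. Either using $\mu$ throughout the epoch causes regret at least $qn/8$, or switching from $\mu$ to $\nu$ at the start of some stretch causes regret at least $H\ell/4$. We choose whichever holds. The resulting instance has at most $S$ segments and regret
$$\Omega\big(S\min\{qn,H\ell\}\big). \tag{5}$$

(a) Take $\varepsilon=n^{-1/5}$, $q=\varepsilon^3$ and $\nu=\min\{\mu,-\varepsilon\}$. Both curves are regular. Let $\int p\mu_+\le q$.

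On $[3/4,1]$ we have $\mu\ge1/8$. So $p$ accepts mass at least $1/4-8q\ge1/8$ there, and we may take $H=\varepsilon/8$.

The set $\{|\mu|\le\varepsilon\}$ has length $4\varepsilon$, and on it $(\mu-\nu)^2\le4\varepsilon^2$. Where $\mu>\varepsilon$, we have $(\mu-\nu)^2\le4\mu^2\le\mu$. Hence $\int pk\le102\varepsilon^3$, and we may take $\ell=\lfloor1/(204\varepsilon^3)\rfloor$. Both terms in the minimum in (5) are then $\Omega(n^{2/5})$.

(b) Take $q=n^{-1/2}$ and $\nu=-|\mu|$, which satisfies the relaxed conditions with $\vartheta=1$. If $\int p\mu_+\le q$, then $\int(1-p)\nu_-\ge1/16-q\ge1/32$. Also $(\mu-\nu)^2\le\mu_+$, so $\int pk\le6q$. With $H=1/32$ and $\ell=\lfloor1/(12q)\rfloor$, both terms in the minimum in (5) are $\Omega(\sqrt n)$. ∎

### E. Proof of Proposition 1

(a) The bound on $b_\lambda$ is immediate. Let $q=1/\lambda$. If $\theta_q=1$, condition (1) is vacuous. Otherwise put $\delta=g(\theta_q+m)$. Then $q=G(\theta_q)\le\delta W_q(\varepsilon)$. The right side of (1) is therefore at least $\varepsilon^2/\delta+\delta\ge2\varepsilon$.

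(b) Let $q<\Delta p/(6\lambda)$. Then $W_q(\Delta)=\theta_q-\theta_0\le q/\Delta<p/6$. For $\varepsilon=\Delta$ and $m=p/2$, the right side of (1) is at most $3\lambda q<\varepsilon m$.

(c) For $q<1/16$, we have $\theta_q=1/2+2\sqrt q$ and $W_q(\varepsilon)=\min\{1/2,2\varepsilon\}+2\sqrt q$.

Take $q=3\lambda^{-3/2}$. If $\varepsilon\ge\sqrt{2/\lambda}$, then $\lambda\varepsilon^2W_q(\varepsilon)\ge\lambda\varepsilon^3/2\ge\varepsilon$. Otherwise $\lambda q\,g(\theta_q+m)\ge\lambda qm/2\ge\varepsilon m$. So this rate is adequate.

Conversely, let $q\le\lambda^{-3/2}/100$, $\varepsilon=\lambda^{-1/2}/8$ and $m=1/4$. The left side of (1) is $\lambda^{-1/2}/32$. The right side is at most $(\frac1{256}+\frac1{400}+o(1))\lambda^{-1/2}$, so $q$ is not adequate for large $\lambda$. Finally, $b_\lambda=\lambda^{-2}$ for $\lambda\ge4$. ∎
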